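# MINIMAX ESTIMATION OF WAVELET VARIANCE UNDER UNRELATED CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a fraction $\varepsilon$ of a time series or random field is contaminated, M-estimators of the wavelet variance incur an error of order $\varepsilon$. This order is unavoidable for white noise, and also when the outliers may depend on the process. We show that it is far from optimal when the process is strongly correlated and the contamination is independent of it, even if the locations and values of the outliers are otherwise arbitrary. Consider a Gaussian process on a $d$-dimensional cube of side $N$ whose spectral density is within a sufficiently large fixed factor of $|f|^{-d-2\alpha}$, $0<\alpha<1$, out to a correlation length $\xi$. For a fixed wavelet filter with enough vanishing moments, the minimax error is
$$N^{-d/2}+\varepsilon\,(\varepsilon/\xi)^{d/2}$$
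up to powers of $\log N$, provided that $\varepsilon\le N^{-\delta}$ for a fixed $\delta>0$ and that $\xi$ exceeds a power of $\log N$. The lower bound holds for all $\varepsilon$ and $\xi$. The upper bound is attained by an explicit randomized estimator whose signed weights cancel the effect of outliers that escape detection.

*Key words and phrases:* Correlation length, fractional Brownian surface, minimax bias, patchy outliers, power law process, replacement model.

## 1. Introduction

The wavelet variance splits the variability of a time series or random field into contributions from separate scales (Percival and Walden, 2000). It is used above all for processes whose spectra follow a power law over many scales, such as clock errors, turbulence and cloud fields. Records of this kind often contain outliers, isolated or in patches, that come from a mechanism unrelated to the process under study.

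Mondal and Percival (2012) addressed such contamination with M-estimators based on the logarithms of squared wavelet coefficients, and derived their large sample theory for uncontaminated data. Guerrier and Molinari (2016) and Guerrier et al. (2022) developed related estimators with bounded influence. Earlier, Kleiner et al. (1979) proposed cleaning a series before estimating its spectrum, and Martin and Yohai (1986) measured the influence of isolated and patchy outliers in a general replacement model. Bounded influence limits the effect of a fraction $\varepsilon$ of outliers to order $\varepsilon$. For independent observations this is the best order possible (Huber, 1964; Chen et al., 2018), and in that setting it matters little whether the contamination can depend on the sample (Blanc and Valiant, 2025).

Here we ask how much unrelated contamination really costs when the data are strongly correlated. We assume only that it is independent of the process. It may form patches of any shape and size, and a patch may be an exact draw from a slightly different Gaussian model.

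We work with Gaussian power law processes that have correlation length at least $\xi$, and with a fixed wavelet filter having enough vanishing moments. When $\varepsilon\le N^{-\delta}$ and $\xi$ exceeds a power of $\log N$, the cost is $\varepsilon(\varepsilon/\xi)^{d/2}$, up to logarithmic factors. Huber's exponent $1$ thus becomes $3/2$ for time series and $2$ for images. The reason is that a forged patch does not fit its surroundings. To conceal the misfit, the least favorable contamination first cuts the record into independent pieces, using gaps of width about $\xi$. It can afford pieces of side about $\xi/\varepsilon$, and Huber's bound then applies to whole pieces rather than to single observations.

Errors smaller than $\varepsilon$ are known in other models. Fourier methods give consistency when outliers are shifted copies of the noise (Cai and Jin, 2010; Kalavasis et al., 2026), and linear structure helps against the corruption of individual coordinates (Liu et al., 2021). Our outliers carry no noise and our process satisfies no exact linear relation. We know of no earlier result that gives the rate above.

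Section 2 describes the model and Section 3 states the results. Section 4 constructs the estimator, Section 5 compares it with simpler procedures, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2.1. Wavelet Variance for Time Series and Random Fields

Throughout, $|\cdot|$ is the maximum norm and frequencies $f$ lie in $[-\frac12,\frac12]^d$. Fix $d\ge1$, $0<\alpha<1$ and $M\ge1$. For $\xi\ge1$, let $\mathcal S(\xi)$ be the class of spectral density functions (SDFs) satisfying
$$M^{-1}(\xi^{-1}+|f|)^{-d-2\alpha}\le S(f)\le M|f|^{-d-2\alpha}.\tag{2.1}$$
No smoothness is required, and the class shrinks as $\xi$ grows.

Let $\{X_i,\ i\in\mathbb Z^d\}$ be Gaussian with SDF $S\in\mathcal S(\xi)$. It is either stationary, or it has zero-mean stationary increments and $X_0=0$. For suitable $M$, examples include an AR(1) series with parameter $1-1/\xi$, for which $\alpha=\frac12$, and a Matérn field with smoothness $\alpha$ and range $\xi$. Fractional Brownian motions and surfaces belong to $\mathcal S(\xi)$ for every $\xi$. The upper bound in (2.1) gives
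$$\operatorname{var}(X_i-X_j)\le C|i-j|^{2\alpha}.\tag{2.2}$$

Let $\{h_l,\ l\in F\}$ be a nonzero filter with transfer function $H$, where $F\subset\mathbb Z^d$ is finite and contains $0$. The wavelet coefficients and the wavelet variance are
$$W_i=\sum_{l\in F}h_lX_{i+l},\qquad \nu^2=\operatorname{var}W_i=\int|H(f)|^2S(f)\,df .$$

**Assumption 1** *The filter satisfies $|H(f)|^2\le C|f|^{d+2\alpha}$.*

For time series this holds at each level for Daubechies filters of width $L\ge1+2\alpha$. For $d=2$ it holds for all wavelet-wavelet filters, and for wavelet-scaling filters with $L\ge4$. It implies that $\sum h_l=0$ and that the SDF of $\{W_i\}$ is bounded by a constant $C_0$. In particular $\nu^2\le C_0$. All constants depend only on $d$, $\alpha$, $M$ and the filter.

## 2.2. Unrelated Contamination

For $i\in\{0,\ldots,N-1\}^d$ we observe
$$Y_i=X_i\quad(i\notin B),\qquad Y_i=V_i\quad(i\in B).$$
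The set $B$ has at most $\varepsilon N^d$ elements, where $0<\varepsilon\le\frac12$. The pair $(B,V)$ is independent of $X$ and is otherwise arbitrary; its law may depend on $S$. We call sites in $B$ *dirty* and the others *clean*.

The minimax error $\mathcal R(N,\varepsilon,\xi)$ is the infimum of those $x$ for which some estimator, possibly randomized, satisfies
$$\Pr(|\hat\nu^2-\nu^2|>x)\le\tfrac14$$
for every such process and every such contamination.

## 3. Minimax Estimation of Wavelet Variance

Put
$$\varrho=N^{-d/2}+\varepsilon(\varepsilon/\xi)^{d/2},\qquad \Lambda=2+\lceil\log(\xi/\varepsilon)\rceil .$$

**Theorem 1** *Under Assumption 1 there is a constant $C_1$ with the following property. If $\min(\xi,1/\varepsilon)\ge\Lambda^{C_1}$ and $N\ge\xi/\varepsilon$, then*
$$\mathcal R(N,\varepsilon,\xi)\le\Lambda^{C_1\{1+\log\xi/\log(1/\varepsilon)\}}\,\varrho .$$
*The estimator of Section 4 attains this bound.*

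**Theorem 2** *Suppose that Assumption 1 holds and that $M\ge M_0(d,\alpha)$. Then for all $N$, $\varepsilon$ and $\xi$,*
$$\mathcal R(N,\varepsilon,\xi)\ge c\varrho .$$
*If instead $(B,V)$ may depend on $X$, the minimax error is at least $c\varepsilon$.*

The extra factor in Theorem 1 does not involve $N$, so the two theorems also bound the error that persists as $N\to\infty$ with $\varepsilon$ and $\xi$ fixed. That factor is a power of $\Lambda$ whenever $\varepsilon\le\xi^{-\delta}$ for a fixed $\delta>0$.

**Corollary 1** *Under the assumptions of Theorem 2, fix $0<\delta\le\frac12$. For all sufficiently large $N$, all $\varepsilon\le N^{-\delta}$ and all $\xi\ge(\log N)^{C}$,*
$$c\varrho\le\mathcal R(N,\varepsilon,\xi)\le(\log N)^{C/\delta}\varrho .$$

Some lower bound on $\xi$ is necessary. The class $\mathcal S(1)$ contains white noise, for which Huber's bound $c\varepsilon$ applies.

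## 4.1. Sampling Design

The estimator rests on one observation. Adding a moderate constant to $X$ over a region much smaller than $\xi$ hardly changes its law. It leaves differences between clean values in the region unchanged, but it moves the clean values relative to the dirty ones. Hence a difference between a clean and a dirty value is almost uniformly distributed modulo a suitable number, whereas a difference between two clean values is close to zero.

We use this to build weights that equal one on a clean group of sites and have almost zero mean on a partly dirty group. A wholly dirty group is dealt with as a member of a larger group, which leads to a tree.

Set
$$A_1=\Big\lceil\frac{d+3}{\alpha}\Big\rceil,\qquad A_2=\Big\lceil\frac{A_1+d+5}{\alpha}\Big\rceil,\qquad A_3=\Big\lceil\frac{A_2+3}{1-\alpha}\Big\rceil,$$
and $R_1=\Lambda^{A_1}$, $R_2=\Lambda^{A_2}$, $K=\Lambda^{A_3}$. Further set
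$$J=\Big\lceil\frac{2d\log\xi}{\log(1/\varepsilon)}\Big\rceil,\qquad b=\lfloor\xi^{1/J}K^{-6}\rfloor,\qquad \ell=\lfloor\varepsilon^{-1}\Lambda^{-3}\rfloor,\qquad m=\Lambda^2\ell .$$
Note that $\min(\xi,\varepsilon^{-1/(4d)})\le\xi^{1/J}\le\varepsilon^{-1/(2d)}$. By taking $C_1$ large we may therefore assume that $\Lambda$ exceeds any given constant and that
$$b\ge K,\qquad m\ge K,\qquad b^d\le\varepsilon^{-1/2},\qquad \varepsilon\le K^{-d-1}.\tag{4.1}$$

The tree has nodes of orders $0,\ldots,J+2$.

**Blocks.** A node of order $0$, or *leaf*, with anchor $a$ consists of the sites $a+F$. These sites are its children, and each is its own anchor. Let $r_0=\max(1,\max_{l\in F}|l|)$ and $r_s=10Kb\,r_{s-1}$ for $1\le s\le J$. A node of order $s$ with anchor $a$ has as children the $b^d$ nodes of order $s-1$ with anchors in
$$a+10Kr_{s-1}\{0,\ldots,b-1\}^d .$$
All its sites lie within $r_s$ of $a$. Nodes of orders $0,\ldots,J$ are called *blocks*. Put $g=r_{J+1}=K^2r_J$, so that $g\le\xi/K^2$.

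**Chains.** Draw independent vectors $U_0,\ldots,U_{\Lambda^2-1}$, uniform on $[0,1)^{d-1}$. Define a path with $\Lambda^2$ legs by
$$w(0)=0,\qquad w(k\ell+j)=w(k\ell)+\lfloor jU_k\rfloor\quad(1\le j\le\ell),$$
with the floor taken coordinatewise. A node of order $J+1$, or *chain*, has as children the $m$ blocks of order $J$ with anchors
$$a_e=x+g\,\big(e,\ y+w(e)\big),\qquad e=1,\ldots,m,$$
where $x\in\mathbb Z^d$ and $y\in\mathbb Z^{d-1}$. Consecutive anchors are at distance $g$. When $d=1$, $y$ and $w$ are absent.

**Bundles.** A node of order $J+2$, or *bundle*, with base $x$ has as children the $m^{d-1}$ chains with $y\in K\{0,\ldots,m-1\}^{d-1}$. Let $N'=\min\{N,(\xi/\varepsilon)^3\}$ and $u=\lfloor N'/(8Kmg)\rfloor$, so that $u\ge K$. We use the $u^d$ bundles with bases
$$x\in z+4Kmg\{0,\ldots,u-1\}^d ,$$
where $z$ is uniform on $\mathbb Z^d\cap[N/8,3N/8]^d$ and independent of $w$.

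All sites used lie in the observed cube. Anchors of distinct blocks of order $s$ are at least $10Kr_s$ apart. Anchors of order $J$ in distinct chains are at least $Kg/2$ apart. Every anchor is more than $Kg$ from the origin.

Let $n_s$ be the number of leaves under a node of order $s$, and let $n$ be the total number of leaves. Since $u\ge N'\varepsilon/\xi$,
$$n_{J+2}=m^db^{dJ}\ge K^{-CJ}(\xi/\varepsilon)^d,\qquad K^{-CJ}N'^{\,d}\le n\le e^{3d\Lambda}.\tag{4.2}$$

## 4.2. Correction for Bias

Let $q=2\Lambda^2$. For $0\le s\le J+1$ choose $\tau_s\in[\Lambda r_s^\alpha,2\Lambda r_s^\alpha]$ so that, for $s\ge1$, $\tau_s$ is an integer multiple of $q\tau_{s-1}$. This is possible because $K^\alpha\ge2q$. Write $[x]=\lfloor x+\frac12\rfloor$.

Consider a block $v$ of order $s$ with anchor $a$, whose children have anchors $a_c$. Compute the integers
$$D_c=[(Y_{a_c}-Y_a)/\tau_s],$$
and let $k$ be the number of distinct nonzero residues modulo $q$ among them. The weight of $v$ is $\omega_v=\omega(k)$, where
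$$\omega(k)=(-1)^k\binom{q-1}{k}^{-1}\quad(k\le q/2),\qquad\omega(k)=0\quad(k>q/2).$$

A chain may be much longer than $\xi$, so only neighboring anchors are compared. With $\tau=\tau_{J+1}$ and $Q=8\Lambda^2R_1$, put
$$D_e=[(Y_{a_e}-Y_{a_{e-1}})/\tau],\qquad t_e=\frac13+\frac{e\bmod Q}{12Q}\qquad(2\le e\le m).$$
The weight of a chain $v$ is
$$\omega_v=\cos\Big(2\pi\sum_et_eD_e\Big)\prod_e1\{|Y_{a_e}-Y_{a_{e-1}}-\tau D_e|\le\tau/4\}.\tag{4.3}$$
Bundles have weight $1$. Every weight lies in $[-1,1]$.

The wrapped differences are those used in phase unwrapping (Itoh, 1982). The alternating weights $\omega(k)$ are in the spirit of Goodman's (1949) unbiased estimator of the number of classes.

## 4.3. Construction of the Estimator

Let $\theta\in[0,C_0]$ be a trial value for $\nu^2$, with tolerance $\Delta>0$. Define the thresholds
$$\Gamma_s=2\Delta n_s+\Lambda^{2s+3}n_s^{1/2}\quad(s\le J+1),\qquad \Gamma_{J+2}=\Lambda^2\Delta n_{J+2}+\Lambda^{2J+7}n_{J+2}^{1/2}.$$
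For a leaf with anchor $a$, put
$$T_v=\omega_v\Big[\Big\{\sum_{l\in F}h_l(Y_{a+l}-Y_a-\tau_0D_l)\Big\}^2-\theta\Big],$$
where the outer brackets are ordinary ones. For a node of order $s\ge1$, put
$$T_v=\omega_v\operatorname{clip}_{\Gamma_s}\Big(\sum_{c\text{ child of }v}T_c\Big),$$
where $\operatorname{clip}_\Gamma$ is projection onto $[-\Gamma,\Gamma]$. In all cases $|T_v|\le\Gamma_s$.

The nesting of the $\tau_s$ gives the following property by induction on $s$.

**(P)** For a block of order $s$, changing any of the $Y_i$ by multiples of $\tau_s$ does not alter the factor that multiplies $\omega_v$. Changing them by multiples of $q\tau_s$ does not alter $T_v$.

Finally, let
$$\Psi(\theta,\Delta)=\frac1n\sum_{\text{bundles }v}T_v,\qquad E=\Lambda^{2J+7}\big(n^{-1/2}+\varepsilon K^dn_{J+2}^{-1/2}\big).$$
Start from $\theta=0$ and $\Delta=C_0$. While $\Delta\ge16E$, replace $\theta$ by the point of $E\mathbb Z\cap[0,C_0]$ nearest to $\theta+\Psi(\theta,\Delta)$, and then halve $\Delta$. The estimator $\hat\nu^2$ is the final value of $\theta$. Computing it takes $O(\Lambda)$ passes through the tree.

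## 5. Comparison with Simpler Procedures

Corollary 1 tells us how many outliers can be tolerated while keeping the rate $N^{-d/2}$ of uncontaminated data. The table ignores logarithmic factors and assumes $(\log N)^C\le\xi\le N^{1-\delta}$.

| Contamination | Series of length $N$ | $N\times N$ field |
|---|---|---|
| May depend on the process | at most $N^{1/2}$ | at most $N$ |
| Unrelated to the process | $N^{2/3}\xi^{1/3}$ | $N^{3/2}\xi^{1/2}$ |

For a fractional Brownian motion or surface, $N^{d-\delta}$ unrelated outliers can be tolerated in this sense for every fixed $\delta>0$.

Monotone M-estimators remain in the first row even when the contamination is unrelated. Isolated gross outliers send a fraction of order $\varepsilon$ of the terms in the estimating equation to their upper limit, and the root moves by the same order.

Another natural procedure discards values that lie far from the local level of the process. The bound we obtain for it is weaker than Theorem 1, but it applies to a fixed fraction of outliers.

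**Proposition 1** *Under Assumption 1 there is an $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $x=\min(\xi,N)\ge2$,*
$$\mathcal R(N,\varepsilon,\xi)\le C(\log x)^3x^{-d\alpha/(d+2\alpha)} .$$

Together with Theorem 2, this shows that for fixed $\varepsilon\le\varepsilon_0$ and $M\ge M_0$, the minimax error tends to zero if and only if both $N$ and $\xi$ tend to infinity.

## 6. Discussion

For strongly correlated data, the assumption that contamination is unrelated to the process changes the rate of estimation. The gain comes from the large scale level of the process. A wavelet filter removes this level, but the contamination cannot anticipate it, so it can be used to check the fine scale data.

The results have three limitations. First, for fixed $\varepsilon$ and $\xi\to\infty$ we have not determined the rate. It lies between the bounds of Theorem 2 and Proposition 1. Second, the wavelet level is fixed, and the constants depend on it. Third, the estimator uses $\alpha$, $M$, an upper bound on $\varepsilon$ and a lower bound on $\xi$, and its logarithmic factors are large. It establishes what is attainable, and a practical version would need further work.

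## Appendix: Proofs

### A.1. Proof of Theorem 1

We condition on $(B,V)$, which leaves the law of $X$ unchanged. Except in Lemma 6, we also fix the design $(z,w)$. A quantity is *negligible* if it is at most $C\exp(-c\Lambda^2)$. A sum of $e^{C\Lambda}$ negligible terms is negligible, so by (4.2) we may take union bounds over all nodes.

A block or chain is *pure* if the anchors of all its children are clean. A block is *mixed* if its own anchor is clean but it is not pure. A chain is *mixed* if it has both clean and dirty anchors $a_e$. A bundle is *pure* if each of its chains has a clean anchor $a_e$. Thus every child of a pure node of order $s\ge1$ is pure or mixed.

We need six lemmas. The first is a form of local nondeterminism (compare Pitt, 1978).

Let $p=d+2$. An *$(r,\lambda)$-bump* is a smooth function that vanishes at the origin, is supported in a cube of side $C\lambda r$, and has derivatives of each order $0\le k\le p$ bounded by $Cr^{-k}$. For its restriction $\beta$ to $\mathbb Z^d$, write $\|\beta\|^2=\int|\hat\beta|^2/S$.

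**Lemma 1** *(i) If $1\le r\le\xi$, $\lambda\ge1$ and the $\beta_j$ are $(r,\lambda)$-bumps with disjoint supports, then*
$$\Big\|\sum_j x_j\beta_j\Big\|^2\le C\lambda^dr^{-2\alpha}\sum_j x_j^2 .$$
*(ii) Let finitely many finitely supported functions $\beta_j$ vanish at the origin and satisfy $\|\sum x_j\beta_j\|^2\le\sum x_j^2$ for all $x$. Then on the observed cube we can write $X=X'+\sum Z_j\beta_j$, where the $Z_j$ are independent standard Gaussian variables, independent of $X'$.*

**Proof of Lemma 1.** By (2.1),
$$1/S(f)\le Cr^{-d-2\alpha}\Big(1+r^{2p}\sum_{k=1}^d|2\sin\pi f_k|^{2p}\Big).$$
Parseval's identity bounds $\|\beta\|^2$ by
$$Cr^{-d-2\alpha}\sum_i\Big\{\beta(i)^2+r^{2p}\sum_k(\nabla_k^p\beta)(i)^2\Big\},$$
where $\nabla_k$ is the difference operator in coordinate $k$. For one bump the sum over $i$ is at most $C(\lambda r)^d$. At any site at most $p+1$ of the functions $\nabla_k^p\beta_j$ are nonzero. This proves (i).

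For (ii), let $a$ be a finitely supported sequence. The Cauchy–Schwarz inequality gives
$$\sum_j\langle a,\beta_j\rangle^2=\sup_{\sum x_j^2=1}\Big\langle a,\sum_j x_j\beta_j\Big\rangle^2\le\int|\hat a|^2S=\operatorname{var}\langle a,X\rangle .$$
In the case $X_0=0$, we first alter $a_0$ so that $a$ sums to zero, which changes neither end of the display. Thus $\operatorname{cov}X-\sum\beta_j\beta_j^{T}$ is nonnegative definite, and (ii) follows. ∎

The next lemma is the familiar smoothing property of a Gaussian law modulo a lattice (see Micciancio and Regev, 2007).

**Lemma 2** *Let $Z$ be standard Gaussian and let $\sigma,P>0$.*

*(i) If $\sigma\ge\Lambda P$, the law of $\sigma Z$ modulo $P$ is at negligible total variation distance from the uniform law.*

*(ii) If $|G|\le1$, $G(x+P)=e^{2\pi i\kappa}G(x)$ for all $x$, and $\sigma\operatorname{dist}(\kappa,\mathbb Z)\ge\Lambda P$, then $|\mathrm E\,G(\sigma Z)|$ is negligible.*

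**Proof of Lemma 2.** If $\phi_\sigma$ is the density of $\sigma Z$, Poisson summation gives
$$\sum_ke^{2\pi i\kappa k}\phi_\sigma(x+kP)=\frac1P\sum_je^{2\pi i(j-\kappa)x/P}\exp\{-2\pi^2\sigma^2(j-\kappa)^2/P^2\}.$$
For (i), take $\kappa=0$. For (ii), multiply by $G(x)$ and integrate over $[0,P]$. ∎

**Lemma 3** *Let $A$ be a nonempty set of residues modulo $q$, let $\Theta$ be a uniform residue, and let $k$ be the number of nonzero elements of $A-\Theta$. Then $|\mathrm E\,\omega(k)|\le q2^{1-q}$.*

**Proof of Lemma 3.** If $A$ has $j$ elements, the expectation is
$$(j/q)\,\omega(j-1)+(1-j/q)\,\omega(j).$$
For $j\le q/2$ this vanishes, because $\omega(j)/\omega(j-1)=-j/(q-j)$. It also vanishes for $j>q/2+1$. For $j=q/2+1$ its modulus is at most $\binom{q-1}{q/2}^{-1}\le q2^{1-q}$. ∎

For each block $v$ of order $s$, fix a $(Kr_s,1)$-bump $\beta_v$ that equals $1$ within $Kr_s$ of its anchor and vanishes beyond $2Kr_s$. Bumps of the same order have disjoint supports.

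**Lemma 4** *Let $\mathcal M$ be a set of mixed blocks of order $s$. Outside an event of negligible probability,*
$$\Big|\sum_{v\in\mathcal M}T_v\Big|\le\Lambda\Gamma_s(\#\mathcal M)^{1/2}.\tag{A.1}$$

**Proof of Lemma 4.** By Lemma 1, $X=X'+\sigma\sum_{v\in\mathcal M}Z_v\beta_v$, with $\sigma=c(Kr_s)^\alpha\ge\Lambda q\tau_s$. Given $X'$, the $T_v$ are independent.

Differences between clean values in one block depend only on $X'$. By (2.2), outside an $X'$-measurable event of negligible probability, $D_c=0$ for every child with a clean anchor of every $v\in\mathcal M$. Fix such an $X'$.

By (P), $T_v$ depends on $Z_v$ only through $\sigma Z_v$ modulo $q\tau_s$. By Lemma 2(i) we may, with negligible error, replace this residue by $\tau_s(\Theta+\zeta)$. Here $\Theta$ is uniform on $\{0,\ldots,q-1\}$, and $\zeta$ is independent of it and uniform on $[0,1)$.

Fix $\zeta$. By (P), the factor multiplying $\omega_v$ does not depend on $\Theta$. For a child with a dirty anchor, $D_c$ is a fixed integer minus $\Theta$, and there is at least one such child. Lemma 3 now shows that $|\mathrm E(T_v\mid X')|/\Gamma_s$ is negligible. Hoeffding's inequality, applied conditionally on $X'$, gives (A.1). ∎

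**Lemma 5** *The conclusion of Lemma 4 also holds for any set $\mathcal M$ of mixed chains, with $s=J+1$.*

**Proof of Lemma 5.** Call $e$ a *wall* of a chain if exactly one of $a_{e-1}$ and $a_e$ is clean, and call these two anchors its endpoints. Put $\eta_e=1$ if $a_e$ is the clean endpoint and $\eta_e=-1$ otherwise. A mixed chain has at least one wall, and the signs of successive walls alternate.

*Step 1: chains with many walls.* Suppose that a chain has $\Lambda^2$ walls that are pairwise at least $R_1$ apart. Place disjoint $(R_1g/10,1)$-bumps at their clean endpoints. By Lemma 1, the values of $X$ at these endpoints are conditionally independent Gaussian variables with standard deviation $c(R_1g)^\alpha\ge\Lambda\tau$. By Lemma 2(i), each corresponding indicator in (4.3) equals one with conditional probability at most $2/3$. Hence $T_v=0$ outside an event of negligible probability, and we may remove such chains from $\mathcal M$.

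*Step 2: choice of a cluster.* In each remaining chain there is a set of fewer than $\Lambda^2$ walls such that every wall is at distance less than $R_1$ from one of them. For $R\ge R_1$, an *$R$-cluster* is a maximal run of walls whose successive gaps are at most $R$. The intervals spanned by the $R$-clusters contain at most $4\Lambda^2R$ integers in total. For $R=R_1$ this bound is $Q/2$.

The *charge* of a cluster is $\kappa=\sum\eta_et_e$, summed over its walls. We claim that at least one of the following holds:

(a) some $R_1$-cluster has $\operatorname{dist}(\kappa,\mathbb Z)\ge1/24$;

(b) some $R_2$-cluster has $\operatorname{dist}(\kappa,\mathbb Z)\ge1/(12Q)$.

For walls $e<e'$ in one $R_1$-cluster,
$$t_{e'}-t_e=\frac{e'-e}{12Q}-\frac1{12}\,1\{(e,e']\text{ contains a multiple of }Q\},$$
and the span of the cluster contains at most one multiple of $Q$.

If the cluster has an odd number of walls, pair consecutive walls after the first. This gives $\frac14\le|\kappa|\le\frac{11}{24}$, so (a) holds.

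If it has an even number of walls, pair them all. With $\eta$ the sign of its first wall,
$$-\eta\kappa=\frac{j}{12Q}-\frac{\iota}{12},$$
where $1\le j\le Q/2$ is the total length of the pairs and $\iota\in\{0,1\}$. If $\iota=1$, then (a) holds.

In the remaining case every $R_1$-cluster is even and has $\iota=0$. All these clusters then begin with the same sign $\eta$, and their values of $j$ sum to at most $Q/2$. An $R_2$-cluster is a union of them, so its charge satisfies $1/(12Q)\le|\kappa|\le1/24$. This gives (b) and proves the claim.

In each chain fix a cluster as in the claim, with $R=R_1$ or $R=R_2$ accordingly. Put $\sigma_R=c(Rg)^\alpha\Lambda^{-d}$, where $c$ is a small constant fixed in Step 3. The choices of $A_1$ and $A_2$ give
$$\sigma_R\operatorname{dist}(\kappa,\mathbb Z)\ge\Lambda\tau.\tag{A.2}$$

*Step 3: a shift of the cluster.* The smallest box containing the endpoints of the walls in the cluster has sides at most $4\Lambda^2Rg$. Take an $(Rg,\Lambda^2)$-bump $\gamma$ that equals $1$ on this box and vanishes at distance $Rg/2$ or more from it. By comparing first coordinates, we see that $\gamma$ vanishes at the endpoints of all other walls.

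Let $\beta_e$ be the bump of the $e$th child, and define
$$\tilde\gamma=\gamma+\sum_e\beta_e\,\{\gamma(a_e)-\gamma\}.$$
On the sites of the $e$th child, $\tilde\gamma$ is the constant $\gamma(a_e)$. Its support lies within $6\Lambda^2Rg<Kg/4$ of an anchor of the chain. Thus the supports belonging to different chains are disjoint, and none meets the sites of another chain.

Write $\rho=Kr_J=g/K$. The sum defining $\tilde\gamma$ has at most $C\Lambda^2R$ nonzero terms, and each is $\rho/(Rg)$ times a $(\rho,1)$-bump. In Lemma 1(i), the functions $\sigma_R\gamma$ therefore contribute the factor $C\sigma_R^2\Lambda^{2d}(Rg)^{-2\alpha}=Cc^2$. The functions $\sigma_R(\tilde\gamma-\gamma)$ contribute
$$C\sigma_R^2\,\Lambda^2R\,\Big(\frac{\rho}{Rg}\Big)^2\rho^{-2\alpha}\le Cc^2R\,K^{-(2-2\alpha)}\le Cc^2 .$$
The functions $\sigma\beta_e$, with $\sigma=c\rho^\alpha$, also contribute $Cc^2$.

Only a bounded number of families of bumps is involved. For small $c$, the triangle inequality and Lemma 1(ii) give
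$$X=X'+\sum_{v\in\mathcal M}\Big(\sigma_RZ_v\tilde\gamma_v+\sigma\sum_eZ_{v,e}\beta_{v,e}\Big),$$
where $R$ depends on $v$, and the $Z$'s are independent standard Gaussian variables, independent of $X'$.

*Step 4: cancellation.* Let $T_v^*$ be $T_v$ computed after omitting from (4.3) every $e$ for which $a_{e-1}$ and $a_e$ are both clean. By (2.2), $T_v^*=T_v$ outside an event of negligible probability. Given $X'$, the $T_v^*$ are independent.

Fix $v$. Condition on $X'$ and on those $Z_{v,e}$ for which $a_e$ is an endpoint of a wall. The clean sites of any other child enter $T_v^*$ only through that child's statistic. By (P), this statistic depends only on
$$\sigma Z_{v,e}+\sigma_RZ_v\gamma(a_e)\pmod{q\tau_J}.$$
Since $\sigma\ge\Lambda q\tau_J$, Lemma 2(i) lets us replace these residues, with negligible error, by independent uniform variables that are independent of $Z_v$.

Replace the cosine in (4.3) by the complex exponential of which it is the real part, and average over the uniform residues. The result is a function $G(\sigma_RZ_v)$ with $|G|\le\Gamma_{J+1}$.

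Now increase the argument of $G$ by $\tau$. This adds $\tau$ to the clean values in the children anchored at endpoints of walls in the chosen cluster. It does not affect children anchored at endpoints of other walls. As $\tau$ is a multiple of $q\tau_J$, no child's statistic changes. No indicator in (4.3) changes either. Finally, $D_e$ increases by $\eta_e$ for each wall in the cluster. Hence
$$G(x+\tau)=e^{2\pi i\kappa}G(x).$$
By (A.2) and Lemma 2(ii), $|\mathrm E(T_v^*\mid X')|/\Gamma_{J+1}$ is negligible. Hoeffding's inequality completes the proof. ∎

Call a leaf *active* if it and all its ancestors are pure.

**Lemma 6** *With probability at least $1-C/\Lambda$ over the design, at most a fraction $\varepsilon K^d$ of the bundles are not pure, and at least $3n/4$ leaves are active.*

**Proof of Lemma 6.** For each fixed $i$, $\Pr(z+i\in B)\le5^d\varepsilon$.

Consider a bundle with base $x$. Whatever $w$ is, the anchors $a_e$ of its chains lie in
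$$x+g\big(\{1,\ldots,m\}\times\{0,\ldots,2Km\}^{d-1}\big).$$
Let $I$ be the number of dirty points in this set. By Markov's inequality, $I>\frac12(\ell/2)^d$ with probability at most $C\varepsilon K^{d-1}\Lambda^{2d}$.

Fix a $z$ for which $I\le\frac12(\ell/2)^d$, and consider one leg of one chain. Given the earlier legs, its $j$th anchor is uniform on $j^{d-1}$ points, and these sets are disjoint for different $j$. Averaging over $\ell/2<j\le\ell$ shows that all anchors of the leg are dirty with conditional probability at most $(2/\ell)^dI\le\frac12$. The whole chain is therefore dirty with probability at most $2^{-\Lambda^2}$.

It follows that the bundle fails to be pure with probability at most
$$C\varepsilon K^{d-1}\Lambda^{2d}+m^{d-1}2^{-\Lambda^2}\le\varepsilon K^d/\Lambda ,$$
where we used $\varepsilon\ge e^{-\Lambda}$. Markov's inequality gives the first assertion.

By (4.1), the probability that a given leaf, or one of its ancestors of order at most $J+1$, is not pure is at most $5^d\varepsilon(\#F+Jb^d+m)\le C/\Lambda$. With probability at least $1-C/\Lambda$, this happens for at most $n/8$ leaves. Since $\varepsilon K^d\le1/8$, the second assertion follows. ∎

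**Proof of Theorem 1.** Fix a design with the properties in Lemma 6, and fix $(\theta,\Delta)$ with $|\theta-\nu^2|\le\Delta$.

We use Lemma 1 of Laurent and Massart (2000). It states that, for $\lambda_j\ge0$, independent standard Gaussian $Z_j$ and $t>0$,
$$\Pr\Big\{\Big|\sum\lambda_j(Z_j^2-1)\Big|>2\Big(t\sum\lambda_j^2\Big)^{1/2}+2t\max\lambda_j\Big\}\le2e^{-t}.$$
The covariance matrix of any set of distinct wavelet coefficients has eigenvalues at most $C_0$. Thus, for any fixed set $\mathcal A$ of leaves, outside an event of negligible probability,
$$\Big|\sum_{v\in\mathcal A}(W_v^2-\nu^2)\Big|\le C\Lambda^2(\#\mathcal A)^{1/2},\tag{A.3}$$
where $W_v$ is the coefficient at the anchor of $v$.

Let $v$ be a pure node of order $s\ge1$. Descend from $v$ through pure nodes, stopping at each mixed node and at each pure leaf. Let $\mathcal M(v)$ and $\mathcal A(v)$ be the sets of mixed nodes and pure leaves so reached. These sets do not depend on $X$. Put
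$$T_v'=\sum_{c\in\mathcal A(v)}(W_c^2-\theta)+\sum_{c\in\mathcal M(v)}T_c .$$
There are at most $n_s/n_j$ nodes of order $j$ in $\mathcal M(v)$. By (A.3) and Lemmas 4 and 5, outside an event of negligible probability,
$$|T'_v|\le\Delta n_s+C\Lambda^2n_s^{1/2}+\Lambda\sum_{j<s}\Gamma_j(n_s/n_j)^{1/2}\le\Gamma_s .$$
For the last inequality, recall that $n_{j+1}\ge Kn_j$ for $j\le J$. The terms containing $\Delta$ thus total at most $(1+4\Lambda K^{-1/2})\Delta n_s$ if $s\le J+1$, and at most $(1+4\Lambda)\Delta n_s$ if $s=J+2$. The other terms total at most $(C\Lambda^2+2\Lambda^{2s+2})n_s^{1/2}$.

By (2.2), outside a further event of negligible probability, every pure node has weight $1$ and every pure leaf has $T_v=W_v^2-\theta$. Induction on $s$ now shows that no clipping occurs at a pure node and that $T_v=T_v'$.

Apply (A.3) and Lemmas 4 and 5 once more, this time to the unions of the sets $\mathcal A(v)$ and $\mathcal M(v)$ over all pure bundles. Bound each of the other bundles by $\Gamma_{J+2}$. If $\pi_0\in[\frac34,1]$ is the fraction of active leaves, we obtain
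$$|\Psi(\theta,\Delta)-\pi_0(\nu^2-\theta)|\le\frac{C\Lambda^2}{n^{1/2}}+\Lambda\sum_{j\le J+1}\frac{\Gamma_j}{(nn_j)^{1/2}}+\varepsilon K^d\frac{\Gamma_{J+2}}{n_{J+2}}\le\frac\Delta8+E .$$
Here we used $n\ge Kn_{J+1}$ and $\varepsilon K^d\le1/K$. Consequently
$$|\theta+\Psi(\theta,\Delta)-\nu^2|\le3\Delta/8+E.\tag{A.4}$$

The algorithm can visit at most $e^{C\Lambda}$ pairs $(\theta,\Delta)$. Outside an event of negligible probability, (A.4) therefore holds for all of them that satisfy $|\theta-\nu^2|\le\Delta$. Rounding to the grid adds at most $E$, and $3\Delta/8+2E\le\Delta/2$ when $\Delta\ge16E$. Thus the inequality $|\theta-\nu^2|\le\Delta$ is preserved at every step, and $|\hat\nu^2-\nu^2|\le16E$.

The total probability of failure is at most $C/\Lambda\le\frac14$. Since $N'^{-d/2}\le\varrho$, (4.2) gives $16E\le K^{CJ}\varrho$. The definitions of $K$ and $J$ complete the proof. ∎

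### A.2. Proof of Theorem 2

Suppose that two admissible models give laws for $Y$ at total variation distance less than $\frac12$. Then the minimax error is at least half the difference between their wavelet variances. We construct three such pairs.

With $p=d+2$, let
$$S_0(f)=\sum_{k\ge0:\ 2^k\le\xi}2^{k(d+2\alpha)}\prod_{j=1}^d\Big\{\frac{\sin(2^k\pi f_j)}{2^k\sin(\pi f_j)}\Big\}^{2p}.$$
The product is at most $\min\{1,(2^k|f|)^{-2p}\}$, and it is at least $(2/\pi)^{2pd}$ when $2^k|f|\le\frac12$. Hence, for $M\ge M_0(d,\alpha)$ and $0\le\eta\le1$, both $(1+\eta)S_0$ and $S_0+\eta$ belong to $\mathcal S(\xi)$.

The covariances of $S_0$ vanish at lags of size $p\xi$ or more. Also $S_0\ge1$, so either perturbation changes $\nu^2$ by at least $\eta\sum h_l^2$. By Pinsker's inequality, the zero-mean laws of any $k$ observations under $S_0$ and $(1+\eta)S_0$ are within $\eta k^{1/2}$ in total variation.

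*Sampling error.* Take no contamination and $\eta=N^{-d/2}/4$. This gives $\mathcal R\ge cN^{-d/2}$.

*Unrelated contamination.* Put $\xi'=\lceil p\xi\rceil$ and $L=\lceil4d\xi'/\varepsilon\rceil$. If $L>N$, then $\varrho\le CN^{-d/2}$ and there is nothing more to prove.

Otherwise take $\eta=\varepsilon L^{-d/2}/20$. Under both $S_0$ and $(1+\eta)S_0$, replace by zero every observation that has a coordinate congruent to one of $L-\xi',\ldots,L-1$ modulo $L$. This uses at most $\varepsilon N^d/4$ sites. The remaining sites form independent boxes of at most $L^d$ sites each.

We now apply the two-point argument for Huber's model (see Chen et al., 2018) to each box. Its two laws $P_0$ and $P_1$ are at total variation distance $t\le\varepsilon/20$. Under hypothesis $j\in\{0,1\}$, replace the box with probability $t/(1+t)$ by an independent draw from $(P_{1-j}-P_j)_+/t$. Under either hypothesis the box then has law $\max(P_0,P_1)/(1+t)$. Doing this independently for all boxes makes the two laws of $Y$ identical, and the contamination is independent of $X$.

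By Markov's inequality, the replaced boxes contain more than $3\varepsilon N^d/4$ sites with probability at most $1/15$. On that event, cancel these replacements. The contamination is then admissible, and the two laws are within $2/15$ in total variation. Hence $\mathcal R\ge c\eta\ge c'\varepsilon(\varepsilon/\xi)^{d/2}$.

*Contamination that depends on $X$.* Take $\eta=\varepsilon/4$. Fields with SDFs $S_0$ and $S_0+\eta$ are obtained from one with SDF $S_0-1$ by adding white noise of variance $1$ or $1+\eta$. Couple the two noises maximally at each site. The fields then differ at a given site with probability at most $\eta$, so they differ at more than $\varepsilon N^d$ sites with probability at most $\frac14$. Outside that event, replace the first field by the second. The resulting law is within $\frac14$ of the uncontaminated second law, which gives the bound $c\varepsilon$. ∎

### A.3. Proofs of Corollary 1 and Proposition 1

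**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, note that $\mathcal R$ cannot decrease when $\varepsilon$ is increased or $\xi$ is decreased.

If $\xi/\varepsilon>N$, first increase $\varepsilon$, up to $N^{-\delta}$ if necessary, and then decrease $\xi$, stopping when $\xi/\varepsilon=N$. The new $\xi$ is at least the smaller of the old one and $N^{1/2}$. The new $\varrho$ is at most $2N^{-d/2}$.

We may thus assume that $\xi/\varepsilon\le N$. For large $N$ we then have $\Lambda\le2\log N$ and $\log\xi/\log(1/\varepsilon)\le1/\delta$, and Theorem 1 applies. ∎

**Proof of Proposition 1.** We may assume that $x$ is large. Let $k=\lfloor x^{2\alpha/(d+2\alpha)}\rfloor$ and draw $z$ as in Section 4.1. Among the sites $i\in z+\{0,\ldots,k-1\}^d$, retain those for which
$$|Y_{i+l}-Y_z|\le k^\alpha\log x\quad\text{for all }l\in F .$$
Estimate $\nu^2$ by the average of $\min\{(\sum_lh_lY_{i+l})^2,\log^2x\}$ over the retained sites, or by zero if there are none.

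With probability at least $1-C\varepsilon$, the site $z$ is clean and at least half of the $k^d$ coefficients involve only clean sites. Fix such a $z$. By (2.2), with probability tending to one, all these coefficients are retained and none is truncated. The average of their squares differs from $\nu^2$ by $O_P(k^{-d/2})$.

Lemma 1, applied to a single $(x/20,1)$-bump at $z$, shows that $\operatorname{var}X_z\ge cx^{2\alpha}$. A coefficient that involves a dirty site is therefore retained with probability at most $C(k/x)^\alpha\log x$. By Markov's inequality, such coefficients change the average by $O_P\{(k/x)^\alpha\log^3x\}$. All these bounds are uniform over the model, and the choice of $k$ gives the result. ∎
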